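\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cX}{\mathcal X}
\newcommand{\cC}{\mathcal C}
\newcommand{\cO}{\mathcal O}
\newcommand{\eps}{\epsilon}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\med}{\mathrm{med}}
\newcommand{\tO}{\widetilde O}

\title{Near-Linear Time Approximation Schemes for Clustering with Outliers,\\ with No Extra Centres or Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In clustering with outliers, one opens at most $k$ centres, discards at most $z$ data points, and pays for connecting the others. For metrics of doubling dimension $d$, Friggstad, Khodamoradi, Rezapour and Salavatipour gave $(1+\eps)$-approximations for $k$-median and $k$-means with outliers that open $(1+\eps)k$ centres, and a PTAS for facility location with outliers when opening costs are uniform. The exponent of $n$ in their running time grows with $d$ and $1/\eps$. The faster schemes published since then also exceed one of the two budgets.

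We give a randomized $(1+\eps)$-approximation that respects both budgets and runs in time $2^{(d/\eps)^{O(d)}}n\log^{O(1)}n$, for all values of $k$ and $z$. It allows arbitrary opening costs and any fixed power of the distances. The main step splits an instance into independent pieces with $O_{\eps,d}(\log n)$ candidate centres each, without using up any part of either budget.
\end{abstract}

\section{Introduction}

Centre-based clustering summarizes a data set by a few representatives and measures how far the data lie from them. The usual objectives are fragile: a handful of stray points can dominate the cost and pull the centres away from the real clusters. Charikar, Khuller, Mount and Narasimhan~\cite{CKMN} therefore proposed to let the algorithm ignore a prescribed number of points, the \emph{outliers}.

We work with one problem that contains the standard variants. The input consists of data points $\cX$ and candidate centres $\cC$ in a metric $\delta$, opening costs $f_c\ge0$, and integers $1\le k\le|\cC|$ and $0\le z<|\cX|$. For a fixed $q\ge1$, we seek a nonempty $S\subseteq\cC$ with $|S|\le k$ that minimizes
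\[
\cost(S)=\sum_{c\in S}f_c+\min_{Y\subseteq\cX,\ |Y|=|\cX|-z}\ \sum_{j\in Y}\delta(j,S)^q .
\]
We call this \emph{clustering with outliers}. Without opening costs it is $k$-median with outliers when $q=1$ and $k$-means with outliers when $q=2$. With $q=1$ and $k=|\cC|$ it is uncapacitated facility location (UFL) with outliers. Our metrics have \emph{doubling dimension} $d$, meaning that $2^d$ balls of radius $t$ suffice to cover any ball of radius $2t$. We write $n=|\cX|+|\cC|$.

Friggstad, Khodamoradi, Rezapour and Salavatipour~\cite{FKRS} analyzed multiswap local search in doubling and minor-closed metrics. For $k$-median and $k$-means with outliers it reaches cost $(1+\eps)\OPT$ with $(1+\eps)k$ centres. For UFL with outliers it is a PTAS if all opening costs are equal. They also showed that its locality gap is unbounded without the extra centres, or with non-uniform costs. In doubling metrics its running time is $n^{\rho(\eps,d)}$, where $\rho$ grows with $d$ and $1/\eps$.

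\subsection{Related work}

In general metrics, Chen~\cite{Chen} found the first constant-factor approximation for $k$-median with outliers. Iterative rounding gives ratios $6.994+\eps$ for that problem~\cite{GMZ} and $53.002+\eps$ for $k$-means with outliers~\cite{KLS}. A recent preprint lowers the latter to $9+\eps$~\cite{Comb}. Better ratios are available in time exponential in $k$ and $z$~\cite{AISX}.

In Euclidean space, the dissection method of Arora, Raghavan and Rao~\cite{ARR} accommodates outliers when $q=1$, as noted in~\cite{FKRS}, but it is far from linear time. Without outliers, local search is a PTAS for $k$-means in fixed dimension~\cite{CKM,FRS}.

The closest work to ours is by Cohen-Addad, Feldmann and Saulpic~\cite{CFS}. They approximate $k$-median, $k$-means and UFL within $1+\eps$ in doubling metrics in time $2^{(1/\eps)^{O(d^2)}}n\log^{O(1)}n$. With outliers, their scheme starts from a constant-factor approximation and discards $(1+O(\eps))z$ points. They remark that it could open $(1+O(\eps))k$ centres instead. Cohen-Addad, Karthik, Saulpic and Schwiegelshohn~\cite{CKSS} reduce the leading factor of this framework to $2^{\tO(\eps^{1-d})}$ in $\mathbb R^d$. They also prove that, under Gap-ETH, a factor $2^{\Omega(\eps^{1-d})}$ is necessary for each fixed $d\ge2$, already when $z=0$.

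\subsection{Our results}

For doubling metrics, we remove the extra centres and the uniformity assumption from the theorems of~\cite{FKRS}, and we bring the running time down to near-linear.

\begin{theorem}\label{thm:main}
Fix $q\ge1$. For $d\ge2$ and $0<\eps\le1$, there is a randomized algorithm for clustering with outliers in metrics of doubling dimension $d$ that runs in time
\[
2^{(d/\eps)^{O(d)}}\,n\log^{O(1)}n .
\]
It opens at most $k$ centres, discards at most $z$ points, and with high probability has cost at most $(1+\eps)\OPT$. The exponent of $\log n$ is an absolute constant.
\end{theorem}

\begin{theorem}\label{thm:euclid}
The same holds for $k$-median and $k$-means with outliers on $n$ points of $\mathbb R^d$, when centres may be placed anywhere.
\end{theorem}

To our knowledge, no near-linear scheme respecting both budgets was known, even for $k$-median with outliers in the plane. The dependence on $n$ is optimal up to logarithmic factors. For fixed $d$, the dependence on $\eps$ matches the lower bound of~\cite{CKSS} up to the constant in the top exponent. Our proofs use packing bounds, and we claim nothing for minor-closed metrics.

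There are two obstacles. First, random decompositions damage a small fraction of the clusters, and neither budget has room for the damage. Second, a dynamic program has to keep both counts exactly. One count can be the value stored in the table, but the other indexes it, and merging two tables directly takes time quadratic in $k$. We deal with the first obstacle by identifying a price at which centres can be traded for cost. We deal with the second by splitting the instance into small \emph{independent} pieces. These can be merged in random order, so that only about $\sqrt t$ centre counts matter for a union of $t$ pieces.

Several ingredients come from earlier work. Our hubs adapt the greedy ball selection of Mettu and Plaxton~\cite{MP}. Moving badly cut points to a reference solution, and closing some centres to make room for badly cut ones, are ideas of~\cite{CFS}; see also the isolated pairs of~\cite{CKM}. Offsetting each newly discarded point by a reclaimed outlier is central to~\cite{FKRS}. The random shift of scales is in the spirit of Baker~\cite{Baker}. Merging in random order is a technique from knapsack algorithms~\cite{BHSS,BC,HX}. Our main contribution is the splitting result, Theorem~\ref{thm:split}.

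\medskip\noindent\textbf{Outline of the paper:}
Section~\ref{sec:hubs} builds the hubs and a well-behaved near-optimal solution. Section~\ref{sec:small} gives a subroutine that is fast when $k$ is small. Section~\ref{sec:main} proves Theorem~\ref{thm:main}, and Section~\ref{sec:ext} proves Theorem~\ref{thm:euclid}. Two routine proofs are in the appendix.

\subsection{Preliminaries and Notation}

Let $V=\cX\cup\cC$ and $m=|\cX|-z$. Points that are not discarded are \emph{served}. Elements of $V$ may share a location, and the input says which do. Distance evaluations and arithmetic operations take unit time. We write $B(x,t)$ for the closed ball in $V$. A \emph{scale} is an integer power of two.

Constants hidden by $O(\cdot)$ depend only on $q$, and $\eps$ is small in terms of $q$. We prove ratio $1+O(\eps)$, which suffices after rescaling $\eps$. We write $\tO(n)$ for $n\log^{O(1)}n$ and $\Phi$ for any factor $2^{(d/\eps)^{O(d)}}$. Distinguishing whether $b\le\eps a$ gives
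\begin{equation}\label{eq:pow}
(a+b)^q\le(1+\eps)^qa^q+(2/\eps)^qb^q\qquad(a,b\ge0).
\end{equation}
We use Markov's inequality in the following form: with probability at least $4/5$, each of twenty given nonnegative random variables is at most $100$ times its mean.

Our algorithms return explicit assignments, whose cost and feasibility can be checked in linear time. Constant success probability is therefore enough: we abort runs that exceed the time bound, repeat $O(\log n)$ times, and keep the best feasible output.

\section{Hubs and a Reference Solution}\label{sec:hubs}

\subsection{Supporting Results from Previous Work}\label{sec:tools}

The next lemma is a standard reduction. It is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:spread}
In expected time $\Phi\tO(n)$, and at a loss of $1+O(\eps)$, we can either solve the instance or reduce it to one of doubling dimension $O(d)$ in which $\OPT=\Omega(1)$, all distances and opening costs are at most $n^{O(1)}$, and all nonzero distances are at least $\eps^2/(2n)$.
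\end{lemma}

From now on the instance has this form, so only $O(\log(n/\eps))$ scales matter. By trying $O(\log n)$ values, we may assume that we know $U$ with $\OPT\le U\le2\OPT$.

\paragraph{Nets.}
For $W\subseteq V$, one can build in time $\Phi|W|\log n$ nested nets $W_{2s}\subseteq W_s\subseteq W$, one for each scale~\cite{KL,HM}. The points of $W_s$ are more than $s$ apart, and each point of $W$ is \emph{attached} to a point of $W_s$ within distance $s$. For $x\in V$ and $A\ge2$, at most $A^{O(d)}$ points of $W_s$ lie in $B(x,As)$. Descending through the scales lists them in time $A^{O(d)}\log(n/\eps)$. In particular we can find $\frac32$-approximate nearest neighbours in $W$.

\paragraph{Random hierarchies.}
We use the following form of the partitions in~\cite{CKR,GKL,Talwar}, also proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:hier}
Let $\Lambda\ge2$ and $\Delta_i=\Delta_0\Lambda^i$ for $i\in\mathbb Z$. In time $\Phi\tO(n)$ we can sample nested partitions of $V$ into \emph{cells}, such that a level-$i$ cell has diameter at most $\Delta_i$ and $\Lambda^{O(d)}$ children. For all $x,t,i$ there is an event ``$(x,t)$ is padded at level $i$'' which implies that $B(x,t)$ lies in one level-$i$ cell. It can be tested in time $\Phi\log^{O(1)}n$, and it fails with probability at most $\beta t/\Delta_i$, where $1\le\beta=O(d)$.
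\end{lemma}

At high levels the only cell is $V$. At low levels the cells are the individual locations.

\paragraph{Profiles.}
A \emph{profile} is a set of triples $(k',m',w)$. Each triple stands for a partial solution that uses at most $k'$ centres and serves $m'$ points at cost $w$. We combine profiles by unions and by sums, where a sum adds all pairs of triples. Suppose each final triple is derived by a tree of at most $N$ operations and depth at most $H$. Divide the costs into classes: first $[0,\eps/N]$, then consecutive intervals of ratio $1+\eps/H$. After each operation we \emph{prune}, keeping for every $k'$ and every class one triple with the largest $m'$.

By induction over the derivation, each triple $(k',m',w)$ of the unpruned computation has a surviving counterpart $(k',m'',w')$ with $m''\ge m'$ and $w'\le e^\eps(w+\eps)$. Neither count is rounded. In both of our uses there are $\Phi\log^{O(1)}n$ classes.

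\subsection{Hubs}

Imagine that each centre costs an extra $\mu$. A hub is a candidate with enough points around it to pay this price.

\begin{lemma}\label{lem:hubs}
Let $U/(2n)\le\mu\le U$. In time $\Phi\tO(n)$, and with probability at least $1-1/(100n)$, we can compute \emph{hubs} $L\subseteq\cC$, radii $\rho_\ell>0$ and sets $B_\ell\subseteq\cX\cap B(\ell,\rho_\ell)$ with the following properties, where $r(x)=\min_{\ell\in L}(\delta(x,\ell)+\rho_\ell)$.
\begin{itemize}
\item[(H1)] $f_\ell+\mu\le|B_\ell|\rho_\ell^q$.
\item[(H2)] $\delta(\ell,\ell')\ge10\max\{\rho_\ell,\rho_{\ell'}\}$ for distinct hubs. In particular the sets $B_\ell$ are disjoint.
\item[(H3)] For $c\in\cC$ and $A\subseteq\cX$, we have $|A|r(c)^q+\sum_{j\in A}r(j)^q=O\big(f_c+\mu+\sum_{j\in A}\delta(j,c)^q\big)$.
\item[(H4)] For $c\in\cC$ and $A\subseteq B_\ell$ with $|A|\ge\frac34|B_\ell|$, we have $f_\ell+|B_\ell|\delta(\ell,c)^q=O\big(f_c+\sum_{j\in A}\delta(j,c)^q\big)$.
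\end{itemize}
\end{lemma}

\begin{proof}
Let $N(c,s)$ be the set of data points attached to points of $\cX_s\cap B(c,2s)$. Then $\cX\cap B(c,s)\subseteq N(c,s)\subseteq B(c,3s)$, and one net query gives $|N(c,s)|$. Let $\tau_c$ be the least scale $s$ with $|N(c,s)|s^q\ge f_c+\mu$.

Let $C$ be a large constant power of two. We select \emph{seeds}, going through the scales $s$ in increasing order. Among the candidates with $\tau_c=s$, reject those whose approximately nearest earlier seed is within $2Cs$, and select a $Cs$-net of the rest. Distinct seeds $i,i'$ are then at least $C\max\{\tau_i,\tau_{i'}\}$ apart. Every candidate $c$ is within $2C\tau_c$ of a seed $i$ with $\tau_i\le\tau_c$.

Each seed $i$ yields one hub. Put $B=N(i,\tau_i)$; these sets are disjoint. Let $\med(y)$ be the least radius of a ball about $y$ that contains more than half of $B$. Two such balls meet, so $\delta(y,y')\le\med(y)+\med(y')$. Sample $O(\log n)$ points of $B$, and let $x$ be the sample that minimizes $\med$. If $y$ minimizes $\med$ over $V$, then with high probability some sample lies in $B(y,\med(y))$. In that case $\med(x)\le2\med(y)$, so $\delta(x,c)\le3\med(c)$ for all $c$.

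Choose $\ell\in\cC$ minimizing $f_\ell+|B|\delta(x,\ell)^q$ within a factor $6^q$. For this it suffices to inspect, at every scale $s$, the cheapest candidate attached to each point of $\cC_s\cap B(x,2s)$. Then
\begin{equation}\label{eq:med}
f_\ell+|B|\delta(\ell,c)^q=O\big(f_c+|B|\med(c)^q\big)\qquad\text{for all }c\in\cC.
\end{equation}
Set $B_\ell=B$. A set $A$ as in (H4) has at least $|B|/4$ points at distance at least $\med(c)$ from $c$, so (H4) follows.

Taking $c=i$ in \eqref{eq:med} gives $\delta(\ell,i)=O(\tau_i)$ and $f_\ell=O(|B|\tau_i^q)$, with constants independent of $C$. Hence $\rho_\ell=C'\tau_i$ satisfies (H1) and $B_\ell\subseteq B(\ell,\rho_\ell)$, for a constant $C'$ independent of $C$. Choosing $C$ large now gives (H2).

Finally, $r(c)=O(\tau_c)$ for every candidate $c$. By the minimality of $\tau_c$, fewer than $(f_c+\mu)(2/\tau_c)^q$ data points lie within $\tau_c/2$ of $c$. Every other point $j$ has $\tau_c\le2\delta(j,c)$. This bounds $|A|r(c)^q$, and $r(j)\le r(c)+\delta(j,c)$ gives the rest of (H3).
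\end{proof}

We give each data point $j$ a hub $h(j)$. Find a $\frac32$-approximate nearest hub, at distance $D$ say. If $D=0$, this hub is $h(j)$. Otherwise $h(j)$ is the point of $L_{s'}$ to which it is attached, where $s'$ is the scale in $(D/8,D/4]$. Then $\lambda_j:=\delta(j,h(j))\le2\delta(j,L)$. Let $s_j$ be the scale with
\[
s_j/2<\lambda_j+\rho_{h(j)}\le s_j .
\]
The \emph{group} $(\ell,s)$ consists of the points with $h(j)=\ell$ and $s_j=s$.

\begin{lemma}\label{lem:groups}
(a) If $\delta(j,\ell)\le3\rho_\ell$, then $h(j)=\ell$.
(b) $r(j)\le s_j\le6r(j)$.
(c) For each $x\in V$ and scale $s$, at most $2^{O(d)}$ groups $(\ell,s)$ with $\delta(x,\ell)\le2s$ are nonempty.
\end{lemma}

\begin{proof}
For any hub $\ell$ we have $\delta(h(j),\ell)\le3\delta(j,\ell)$, so (H2) gives (a). Now let $\ell$ attain $r(j)$. If $h(j)\ne\ell$, the same bound gives $\rho_{h(j)}\le\frac3{10}\delta(j,\ell)$. In either case $\lambda_j+\rho_{h(j)}\le3r(j)$, which gives (b). If $j$ is in group $(\ell,s)$, then $\rho_\ell>s/4$ or $\lambda_j>s/4$. In the second case $\lambda_j<10s'$ shows that $\ell\in L_{s/32}$. So the hubs in (c) come from two $\Omega(s)$-separated sets, and the packing bound applies.
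\end{proof}

\subsection{The Reference Solution}

We compute hubs for each price $\mu=U/2^i$ with $0\le i\le\lceil\log_2k\rceil$, and assume that all these computations succeed. At one of the prices there is a near-optimal solution with about $\eps U/\mu$ centres to spare, in which all but $O(U/\mu)$ centres are closely tied to hubs.

For $S\subseteq\cC$, let $Y$ be the $m$ points nearest to $S$. Let $\sigma(j)$ be a centre of $S$ nearest to $j$, and put
\[
\delta_j=\delta(j,S),\qquad Y_c=Y\cap\sigma^{-1}(c),\qquad D_\ell=\delta(\ell,S).
\]

\begin{lemma}\label{lem:ref}
For one of the prices $\mu$, there is a set $S\subseteq\cC$ with the following properties.
\begin{itemize}
\item[(S1)] $\cost(S)\le\OPT+O(\eps U)$ and $|S|+\lfloor\eps U/(2\mu)\rfloor\le k$.
\item[(S2)] Each centre of $S$ is \emph{loose} or \emph{pinned}, and $O(U/\mu)$ are loose. The pinned centres $c$ have distinct hubs $\ell_c$ with $\delta(c,\ell_c)\le2\rho_{\ell_c}$, and
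$\sum_{c\text{ pinned}}\big(f_{\ell_c}+|Y_c|\delta(c,\ell_c)^q\big)=O(U)$.
\item[(S3)] If a hub $\ell$ has $D_\ell\ge32\rho_\ell/\eps$, then $|Y\cap B(\ell,D_\ell/4)|\le|B_\ell|/4$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\cO$ be an optimal solution, with each served point assigned to a nearest centre. For $c\in\cO$, let $Y^*_c$ be its cluster and $w_c=f_c+\sum_{j\in Y^*_c}\delta(j,c)^q$. At a given price, say that $c$ is pinned to a hub $\ell$ if $\delta(c,\ell)\le2\rho_\ell$ and $|Y^*_c\cap B_\ell|\ge\frac34|B_\ell|$. If there is no such hub, $c$ is loose. Let $\mu$ be the largest price at which at most $10U/\mu$ centres are loose. The smallest price qualifies, since $|\cO|\le k$.

\emph{Closing centres.} We claim that $t=\lfloor\eps U/\mu\rfloor$ centres of $\cO$ can be closed at extra cost $O(\eps U)$. If $t=0$ there is nothing to prove. Otherwise $\mu<U$, and more than $10U/\nu$ centres are loose at the price $\nu=2\mu$. While proving the claim we use the hubs and the function $r$ of price $\nu$.

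At least $8U/\nu$ loose centres have $w_c<\nu/2$. By (H3), each of these satisfies $|Y^*_c|r(c)^q\le C\nu$ for a constant $C$. Call such a centre \emph{crowded} if another centre of $\cO$ is within $2r(c)$ of it, and \emph{uncrowded} otherwise.

Suppose at least $4U/\nu$ are crowded. Let each point to one such neighbour. A graph of out-degree at most one is $3$-colourable, so we can find $t$ crowded centres none of which points to another. Close them and move their clusters along the pointers. Each move costs $O(w_c+|Y^*_c|r(c)^q)=O(\nu)$.

Otherwise at least $4U/\nu$ are uncrowded. Let $c$ be one, and let $\ell$ attain $r(c)$. Every point of $B_\ell$ is within $r(c)$ of $c$, so $c$ is its unique nearest centre. If $c$ served $\frac34$ of $B_\ell$, then $\delta(c,\ell)>2\rho_\ell$ because $c$ is loose. This would give $w_c\ge\frac34|B_\ell|\rho_\ell^q\ge\frac34\nu$, a contradiction. So $B_\ell$ contains at least $|B_\ell|/4\ge\nu/(4r(c)^q)$ outliers, and these sets of outliers are disjoint for different $c$.

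Close the $t$ uncrowded centres with the largest $r(c)$, and let $r_*$ be the least of their values. At most $tC\nu/r_*^q$ points lose their centre. At least $t/\eps$ uncrowded centres remain, each with at least $\nu/(4r_*^q)$ outliers of its own within distance $r_*$. So we can serve outliers in place of the lost points, at cost at most $tC\nu$. This proves the claim. Let $S_1$ be the set of remaining centres.

\emph{Adding centres.} We return to price $\mu$. Let $S\supseteq S_1$ minimize $\cost(S)+(4\mu/\eps)|S|$. Then $\cost(S)\le\cost(S_1)\le2U$ and $|S\setminus S_1|\le\lfloor\eps U/(2\mu)\rfloor$, which gives (S1).

For (S3), opening $\ell$ would save at least $(3D_\ell/4)^q-(D_\ell/4)^q\ge(D_\ell/2)^q$ on each point of $Y\cap B(\ell,D_\ell/4)$. By the choice of $S$, the total saving is at most $f_\ell+4\mu/\eps\le(4/\eps)|B_\ell|\rho_\ell^q$. So there are at most $(4/\eps)(\eps/16)^q|B_\ell|\le|B_\ell|/4$ such points.

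For (S2), the centres of $S$ that were pinned in $\cO$ stay pinned, and the others are loose. Let $c$ be pinned to $\ell$. All other hubs are at least $8\rho_\ell$ from $c$, so $\ell$ alone attains $r(c)$, and
\begin{equation}\label{eq:pin}
r(c)=\delta(c,\ell)+\rho_\ell\le3\rho_\ell .
\end{equation}
Apply (H3) to $Y_c$, multiply by $(\delta(c,\ell)/r(c))^q\le1$, and use $\mu/r(c)^q\le\mu/\rho_\ell^q\le|B_\ell|$. This gives
\[
|Y_c|\delta(c,\ell)^q=O\Big(f_c+\sum_{j\in Y_c}\delta_j^q+|B_\ell|\delta(c,\ell)^q\Big).
\]
By (H4), $f_\ell+|B_\ell|\delta(c,\ell)^q=O(w_c)$. Summing over $c$ proves (S2).
\end{proof}

Our algorithms try every price. In the analysis we fix $\mu$ and $S$ from Lemma~\ref{lem:ref} before any hierarchy is sampled. By (S1), we may add any whole number of centres that is at most $\eps U/(2\mu)$.

Call the hubs $\ell_c$ \emph{pinned}. Let $n_\ell=|Y\cap h^{-1}(\ell)|$. An unpinned hub is \emph{heavy} if $n_\ell\ge|B_\ell|/2$, and \emph{light} otherwise. A point $j\in Y$ is \emph{inner} if $\sigma(j)$ is pinned to a hub $\ell$ with $\delta(j,\ell)\le3\rho_\ell$. In that case $h(j)=\ell$. The other points of $Y$ are \emph{outer}.

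\begin{lemma}\label{lem:sums}
If $j$ is outer and $\sigma(j)$ is pinned, then $s_j\le24\delta_j$. Moreover, each of these sums is $O(U)$:
\[
\sum_{j\text{ outer}}s_j^q,\qquad\sum_{j\in Y}\lambda_j^q,\qquad\sum_{\ell\text{ unpinned}}n_\ell(\rho_\ell+D_\ell)^q,\qquad\sum_{\ell\text{ heavy}}(f_\ell+\mu).
\]
\end{lemma}

\begin{proof}
If $j$ is outer and $\sigma(j)$ is pinned to $\ell$, then $\delta_j>\rho_\ell$. So $r(j)\le\delta_j+3\rho_\ell\le4\delta_j$, and $s_j\le24\delta_j$. For points with loose centres, (H3) and (S2) give $\sum r(j)^q=O(U)$. This bounds the first sum.

For the second, outer points have $\lambda_j\le s_j$. Inner points of $Y_c$ have $\lambda_j\le\delta_j+\delta(c,\ell_c)$, and (S2) applies. For the third, a point $j\in Y$ whose hub $\ell$ is unpinned is outer, and $\rho_\ell+D_\ell\le s_j+\delta_j$. For the fourth, heavy hubs have $f_\ell+\mu\le2n_\ell\rho_\ell^q$ by (H1).
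\end{proof}

\section{Clustering with Few Centres}\label{sec:small}

This section provides the subroutine that we later run on each piece.

\begin{lemma}\label{lem:small}
A $(1+\eps)$-approximation respecting both budgets can be found with high probability in time $\Phi k^2\tO(n)$.
\end{lemma}

\subsection{The Algorithm}

In this section let $p=\eps^{q+1}$, $\eta=\eps^2$ and $g=\lceil\log_2(12\beta/(p\eta))\rceil$. Sample a hierarchy with $\Delta_i=2^i$, and choose a representative in each cell. For $t>0$, let $i_t$ be the least level with $2^{i_t}\ge6\beta t/p$, so that $2^{i_t-g}\le\eta t$. Say that $(x,t)$ is \emph{resolved} if $(x,6t)$ is padded at level $i_t$. This fails with probability at most $p$.

For $y\in V$ and a nonempty $T\subseteq\cC$, we define an estimate $\hat\delta(y,T)\ge\delta(y,T)$. It is $0$ if $\delta(y,T)=0$. Otherwise let $i$ be the lowest level at which the cell of $y$ meets $T$, and let $v$ be the level-$(i+g)$ cell of $y$. Consider the level-$(i-g)$ cells inside $v$ that meet $T$. Then $\hat\delta(y,T)$ is $2^{i-g}$ plus the distance from $y$ to the nearest of their representatives. We say that $y$ is \emph{handled} at $v$.

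If $(x,t)$ is resolved, and $B(x,6t)$ contains $y$ and some $c\in T$, then
\begin{equation}\label{eq:hat}
\hat\delta(y,T)\le\delta(y,c)+2\eta t .
\end{equation}
Indeed, $i\le i_t$. If $i\le i_t-g$, the estimate is at most $2^i+2^{i-g}\le2\eta t$. Otherwise $c\in v$, and the estimate is at most $\delta(y,c)+2\cdot2^{i-g}$.

Give a data point $j$ the \emph{position} $y_j=h(j)$ if $\lambda_j>0$ and $(j,\lambda_j)$ is not resolved. Otherwise let $y_j=j$. Its \emph{charge} is
\[
\hat\delta(y_j,T)^q+(2/\eps)^q\delta(j,y_j)^q .
\]
The algorithm minimizes the opening cost of $T$ plus the charges of $m$ points, subject to $|T|\le k$. By \eqref{eq:pow}, the true cost is at most $(1+\eps)^q$ times this value.

The minimization is a dynamic program over the cells. Its root is $g$ levels above a level whose only cell is $V$. Its leaves are locations, and a position with $\delta(y,T)=0$ is handled at its leaf. The \emph{pattern} of a cell $v$ is the set of its descendants $2g$ levels down that meet $T$. There are at most $2^{2^{O(dg)}}\le\Phi$ patterns, and the pattern determines which positions are handled at $v$, together with their charges.

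For each cell $v$ and nonempty pattern $A$, we compute the profile of centres opened in $v$ and served points handled at or below $v$. A leaf opens its cheapest candidate. At any other cell, for each child that $A$ shows to meet $T$, take the union of the child's profiles over all patterns consistent with $A$, and sum these unions. In both cases we then add the options of serving $m'$ points handled at $v$, for each $m'$, cheapest first. With pruning, and omitting triples with $k'>k$, each profile has $\Phi k\log^{O(1)}n$ triples. The total time is $\Phi k^2\tO(n)$.

\subsection{Analysis}

It remains to show that, with probability at least $4/5$, some feasible choice has value at most $\OPT+O(\eps U)$. Let $Z$ be the set of hubs $\ell$ with $D_\ell>0$ for which $(\ell,D_\ell)$ is not resolved. Each hub is in $Z$ with probability at most $p$. For each $\ell\in Z$ we modify the reference solution as follows.
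\begin{itemize}
\item If $\ell=\ell_c$ is pinned, replace $c$ by $\ell$. This costs $O\big(f_\ell+|Y_c|\delta(c,\ell)^q+\sum_{j\in Y_c}\delta_j^q\big)$.
\item If $\ell$ is heavy, open it.
\item If $\ell$ is light, discard the $n_\ell$ points of $Y\cap h^{-1}(\ell)$.
\end{itemize}
Let $S'$ be the new set of centres, and $N=\sum_{\ell\text{ light}}n_\ell$. By (S2), Lemma~\ref{lem:sums} and Markov's inequality, the following hold together with probability at least $4/5$. The changes cost $O(pU)$. They add $O(pU/\mu)\le\eps U/(2\mu)$ centres, so $|S'|\le k$. They discard $O(pN)\le N/4$ points. Finally, $\sum_{j\in Y}\delta(j,y_j)^q=O(pU)$. By (H2), a pinned centre is closer to its own hub than to any other, so $\delta(\ell,S')\le2D_\ell$ for every hub.

If $N>0$, we must replace the discarded points. Put $E=\sum_{\ell\text{ light}}n_\ell(\rho_\ell+D_\ell)^q=O(U)$. The light hubs with $(\rho_\ell+D_\ell)^q\le2E/N$ account for at least half of $N$. Those outside $Z$ therefore account for at least $N/4$. Each of them has more than $n_\ell$ outliers in $B_\ell$, because $B_\ell\subseteq h^{-1}(\ell)$. Serve as many of these outliers as were discarded, and call the resulting set of $m$ served points $Y'$. The sum of $(\rho_{h(j)}+D_{h(j)})^q$ over the new points is $O(pN)\cdot2E/N=O(pU)$.

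Thus serving $Y'$ from $S'$ costs at most $\OPT+O(\eps U)$, and each $j\in Y'$ has $h(j)\in S'$ or $h(j)\notin Z$. Using $D_{h(j)}\le\lambda_j+\delta_j$ for the old points, we also have
\begin{equation}\label{eq:moved}
\sum_{j\in Y'}\delta(j,y_j)^q=O(pU),\qquad\sum_{j\in Y'}(\lambda_j+D_{h(j)})^q=O(U).
\end{equation}

Let $j\in Y'$ and $\ell=h(j)$. We claim that $\hat\delta(y_j,S')\le\delta(y_j,S')+2\eta(\lambda_j+D_\ell)$. We may assume $\delta(y_j,S')>0$. If $y_j=j$ and $\delta(j,S')\le2\lambda_j$, apply \eqref{eq:hat} to $(j,\lambda_j)$. In all other cases $\delta(\ell,S')>0$ and $\delta(y_j,\ell)\le\delta(\ell,S')\le2D_\ell$. Hence $\ell\notin Z$ and $D_\ell>0$. Both $y_j$ and its nearest centre lie in $B(\ell,6D_\ell)$, so \eqref{eq:hat} applies to $(\ell,D_\ell)$.

By the claim, \eqref{eq:pow} and \eqref{eq:moved}, the value of $(S',Y')$ is at most
\[
(1+\eps)^q\big(\OPT+O(\eps U)\big)+O(\eps^{-q})(p+\eta^q)U=\OPT+O(\eps U).
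\]
This proves Lemma~\ref{lem:small}.\qed

\section{Clustering with Any Number of Centres}\label{sec:main}

\subsection{An Outline}

We cut the instance into pieces that interact only through the two budgets. A centre used by several pieces is paid for, and counted, in each of them.

\begin{theorem}\label{thm:split}
Given $U$ and the hubs of the price from Lemma~\ref{lem:ref}, we can compute in time $\Phi\tO(n)$ at most $n$ \emph{pieces} $(\cX_P,\cC_P)$, where the sets $\cX_P$ partition $\cX$ and each $\cC_P\subseteq\cC$ has size at most $\kappa=\Phi\log n$. With probability at least $4/5$, there are sets $S_P\subseteq\cC_P$ and $Y_P\subseteq\cX_P$ such that
\[
\sum_P|S_P|\le k,\qquad\sum_P|Y_P|=m,\qquad
\sum_P\Big(\sum_{c\in S_P}f_c+\sum_{j\in Y_P}\delta(j,S_P)^q\Big)\le\OPT+O(\eps U).
\]
\end{theorem}

The difficulty is that a point and its centre can have very different values of $r$. Seen from one of them, the other may sit in a tiny region with so many hubs that it must be divided among many pieces. We let such a region send a single random hub upward to stand in for it. Property (S3) is what makes one hub enough. If the region supplies a centre, then every hub in it has a centre nearby. If the region is served from far away, then every hub in it has more outliers than the whole region has served points.

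\subsection{Grouping the Hubs}

We now reset the parameters to
\[
\theta=\eps^2,\qquad\eta=\eps^4,\qquad p=\eps2^{-Cd},\qquad\Lambda=\big(\beta/(\eta^2p)\big)^{1/p}\le\Phi,
\]
where $C$ is a large constant. Sample a hierarchy with ratio $\Lambda$ and with $\log_\Lambda\Delta_0$ uniform in $[0,1)$. All positive lengths used below lie between $(\eps/n)^{O(1)}$ and $n^{O(1)}$. We keep $O(\log(n/\eps))$ levels covering this range, with locations as leaves and $V$ as the root. Let $K=\Lambda^{O(d)}$ bound the number of children of a cell, and let $Q=\lceil K/p\rceil$.

We partition $L$ into \emph{parts} from the bottom up. The \emph{bag} of a leaf is its hub, if it has one. The bag of any other cell is the union of what its children pass up.
\begin{itemize}
\item A non-root cell with fewer than $Q$ hubs in its bag passes them all up.
\item Any other non-root cell passes up one uniformly random hub. The rest of its bag becomes a part.
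\item The whole bag of the root becomes a part.
\end{itemize}
Each part has at most $KQ$ hubs, and every non-root cell that contains a hub passes one up. Let $P_\ell$ be the part containing $\ell$.

For a cell $v$ that contains a hub, let $P(v)$ be the first part created at $v$ or above it. Call $v$ \emph{intact} if $P(v)$ contains a hub from each child of $v$ that has one. Given the hierarchy, $v$ fails to be intact with probability at most $p$. To see this, mark one hub in the bag of $v$ for each such child. The marked hubs stay together until $P(v)$ is created. At that moment, one of them is passed up with probability at most $K/Q\le p$.

For $s>0$, let $i(s)$ be the least level $i$ with $\Delta_i\ge s$. Write $P(x,s)=P(v)$, where $v$ is the level-$i(s)$ cell of $x$; this is defined when $v$ contains a hub. For a hub $\ell$, call the pair $(\ell,s)$ \emph{clean} if
\begin{itemize}
\item $\beta/(\eta p)\le\Delta_{i(s)}/s\le\eta\Lambda$,
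\item $(\ell,s/\eta)$ is padded at level $i(s)$, and
\item the level-$i(s)$ cell of $\ell$ is intact.
\end{itemize}
Since $\log_\Lambda(\Delta_{i(s)}/s)$ is uniform in $[0,1)$, the first condition fails with probability $p$. Given the first, the second fails with probability at most $p$. So a fixed pair is clean with probability at least $1-3p$.

For a clean pair, $\Delta_{i(s)-1}\le\eta s$ and $\Delta_{i(s)}\ge s/\eta$. Together with (H2), this has two consequences.
\begin{itemize}
\item[(C1)] Each hub $\ell'\in B(\ell,s/\eta)$ has a \emph{proxy} in $P(\ell,s)$. This is a hub $a$ such that either $a=\ell'$, or $\delta(a,\ell')$, $\rho_a$ and $\rho_{\ell'}$ are all at most $\eta s$.
\item[(C2)] $P(x,s')=P(\ell,s)$ whenever $x\in B(\ell,s/\eta)$ and $\eta s<s'\le s/\eta$.
\end{itemize}

There is one piece for each part $P$. The group $(\ell,s)$ is sent to $P(\ell,s)$ if $(\ell,s)$ is clean, and to $P_\ell$ otherwise. The points sent to $P$ form $\cX_P$.
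\begin{itemize}
\item[(C3)] Every data point within $3\rho_\ell$ of a hub $\ell$ is sent to $P_\ell$. Every $j\in\cX_P$ has $\delta(j,P)\le2\lambda_j$.
\end{itemize}
Only clean groups need checking. A point within $3\rho_\ell$ of $\ell$ has $s_j<8\rho_\ell$, so $\ell$ is its own proxy. If instead the proxy of $\ell=h(j)$ is another hub, then $\rho_\ell\le\eta s_j$. So $\lambda_j\ge s_j/2-\eta s_j\ge\eta s_j$, and the proxy is within $2\lambda_j$ of $j$.

To form $\cC_P$, take for each $\ell\in P$, each scale $s$, and each point of the net $\cC_s$ within $3s/\theta$ of $\ell$, the cheapest candidate attached to that net point. Then $|\cC_P|\le\Phi\log n$, and the whole construction takes time $\Phi\tO(n)$.
\begin{itemize}
\item[(C4)] For each $c\in\cC$ there is $c'\in\cC_P$ with $f_{c'}\le f_c$ and $\delta(c,c')\le2\theta\,\delta(c,P)$.
\end{itemize}
Indeed, if $D=\delta(c,P)>0$, use the scale in $(\theta D/2,\theta D]$. If $D=0$, use a scale below all nonzero distances.

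\subsection{Opening Centres in the Pieces}

We now construct the solution promised by Theorem~\ref{thm:split}. Until the last step we let each piece open any candidate in $\cC$.

Let $R=\max_{j\in Y}\delta_j$. Every point outside $Y$ is at distance at least $R$ from $S$. Call a hub \emph{full} if at least half of $B_\ell$ lies in $Y$. A full unpinned hub is heavy. By (S3),
\begin{equation}\label{eq:full}
D_\ell<32\rho_\ell/\eps\qquad\text{for every full hub }\ell.
\end{equation}

The \emph{premium} $\pi(\ell,s)$ of a group is $\mu$ plus the least opening cost in $B(\ell,2s)$. Let $n(\ell,s)$ be the number of outer points in the group. The group is \emph{insured} if $\pi(\ell,s)\le n(\ell,s)s^q$, or if it has an outer point $j$ with $\delta_j<s/24$.

The premiums of the insured groups sum to at most $2^{O(d)}U$. For groups of the first kind this follows from Lemma~\ref{lem:sums}. For the second kind, $c=\sigma(j)$ is loose by the same lemma. We have $\delta(c,\ell)\le2s$, so $\pi(\ell,s)\le f_c+\mu$. Since $r$ is $1$-Lipschitz, Lemma~\ref{lem:groups}(b) gives $s/8\le r(c)\le2s$. By Lemma~\ref{lem:groups}(c), each loose centre therefore arises for only $2^{O(d)}$ groups, and (S2) gives the bound.

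We open centres by three rules.
\begin{enumerate}
\item A centre pinned to $\ell$ is opened in $P_\ell$. A loose centre $c$ is opened in $P(c,r(c))$, if that part is defined.
\item If $\ell$ is full and unpinned, and $(\ell,\rho_\ell)$ is not clean, then $\ell$ is opened in $P_\ell$.
\item If $(\ell,s)$ is insured and not clean, then the cheapest candidate in $B(\ell,2s)$ is opened in $P_\ell$.
\end{enumerate}
The expected sum of $f_c+\mu$ over the openings of rules 2 and 3 is at most $2^{O(d)}pU$.

\begin{lemma}\label{lem:access}
(a) If a hub $\ell$ is pinned or full, then $P_\ell$ has an open centre within $2(\rho_\ell+D_\ell)$ of $\ell$.

(b) Let $(\ell,s)$ be clean, and let $c\in S$ satisfy $\delta(\ell,c)+\rho_\ell\le2s/\theta$. If $r(c)\ge\theta s$ or $R\ge s/7$, then $P(\ell,s)$ has an open centre within $6\theta s$ of $c$.
\end{lemma}

\begin{proof}
We first prove (b) assuming (a) for hubs of radius less than $s$. Let $\ell'$ attain $r(c)$. Since $r(c)\le2s/\theta$, we have $\delta(\ell,\ell')\le4s/\theta\le s/\eta$. So $\ell'$ has a proxy $a\in P(\ell,s)$.

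Suppose $r(c)\ge\theta s$. If $c$ is loose, it is opened in $P(\ell,s)$ by (C2). If $c$ is pinned, then by \eqref{eq:pin} its hub is $\ell'$ and $\rho_{\ell'}\ge\theta s/3>\eta s$. Hence $a=\ell'$, and again $c$ is opened in $P(\ell,s)$.

Suppose $r(c)<\theta s$. Then $\rho_a+\delta(a,c)\le r(c)+2\eta s\le2\theta s<R$. So $B_a\subseteq Y$, and $a$ is full. By (a), the part $P_a=P(\ell,s)$ has an open centre within $4\theta s$ of $a$, and hence within $6\theta s$ of $c$.

We now prove (a) by induction on $\rho_\ell$. Rules 1 and 2 settle all cases except that of a full unpinned hub for which $(\ell,s)$ is clean, where $s=\rho_\ell$. In this case $P(\ell,s)=P_\ell$ by (C1). Let $c\in S$ be nearest to $\ell$. By \eqref{eq:full}, $\delta(\ell,c)+\rho_\ell\le2s/\theta$. If $r(c)<\theta s$, then $c$ is within $\theta s$ of a hub other than $\ell$, so $D_\ell\ge9s$ by (H2). Since $B_\ell$ meets $Y$, it follows that $R\ge8s$. So the hypotheses of (b) hold, and the argument above gives a centre within $D_\ell+6\theta\rho_\ell$ of $\ell$.
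\end{proof}

\subsection{Reassigning the Points}

By (C3), an inner point is in the same piece as its centre, and it keeps that centre. Consider an outer point $j$ in group $(\ell,s)$, and note that
\[
\rho_\ell+D_\ell\le\rho_\ell+\delta(\ell,\sigma(j))\le s+\delta_j .
\]
Call $j$ \emph{remote} if $\delta_j>s/\theta$. We apply the first case that fits.
\begin{itemize}
\item If $j$ is remote, discard it.
\item If $(\ell,s)$ is clean, serve $j$ within distance $\delta_j+6\theta s$, using Lemma~\ref{lem:access}(b) with $c=\sigma(j)$. The lemma applies because $r(c)<\theta s$ implies $R\ge\delta_j\ge r(j)-r(c)\ge s/7$.
\item If $\ell$ is pinned or full, serve $j$ in $P_\ell$ within distance $3s+2\delta_j$, using Lemma~\ref{lem:access}(a).
\item If the group is insured, serve $j$ in $P_\ell$ within distance $3s$, using rule 3.
\item Otherwise discard $j$.
\end{itemize}
By \eqref{eq:pow} and Lemma~\ref{lem:sums}, the second case raises the cost by $O(\eps U)$. The third and fourth cases occur only for groups that are not clean, so they contribute $O(pU)$ in expectation.

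It remains to replace the discarded points. Call an outer point \emph{fragile} if it is remote, or if its group is uninsured and its hub is neither pinned nor full. The set $W$ of fragile points contains all discarded points and does not depend on the hierarchy. We may assume that it is nonempty.

Let $j\in W$ be in group $(\ell,s)$. Its hub is not full. For a remote point this follows from \eqref{eq:full}, because $D_\ell\ge\delta_j-s>(1/\theta-1)\rho_\ell$. So $B_\ell$ contains a point outside $Y$. Also $\delta_j\ge s/24$, since $j$ is remote or its group is uninsured. Therefore
\begin{equation}\label{eq:frag}
R\le\rho_\ell+D_\ell\le s+\delta_j\le25\delta_j\le25R .
\end{equation}
In particular $R>0$ and $|W|R^q=O(U)$.

Call $j$ \emph{lucky} if both $(\ell,s)$ and $(\ell,R)$ are clean. A fragile point is unlucky with probability at most $6p$, and every discarded point is unlucky or remote.

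For a lucky $j$, let $a(j)$ be a proxy of $\ell$ in $P(\ell,R)$. By \eqref{eq:frag}, Lemma~\ref{lem:access}(b) applies to $(\ell,R)$ and $\sigma(j)$. So this part has an open centre within $6\theta R$ of $\sigma(j)$. The points of $B_{a(j)}$ are sent to the same part by (C3), and they lie within $s+2\eta R$ of $j$. Hence each of them can be served within distance
\begin{equation}\label{eq:repl}
\delta_j+s+7\theta R .
\end{equation}
This is at most $26R$. If $j$ is remote, it is at most $\delta_j+8\theta R\le(1+200\theta)\delta_j$.

\begin{lemma}\label{lem:reserve}
Suppose the set $W_a$ of lucky points with $a(j)=a$ is nonempty, and that $t_a$ of them are remote. Then
\[
|B_a\setminus Y|\ge t_a+|B_a|/2\qquad\text{and}\qquad|W_a|\le M|B_a|,
\]
where $M=2^{O(d)}\log(1/\eps)$.
\end{lemma}

\begin{proof}
Suppose $\rho_a>\theta R$. By (C1), every $j\in W_a$ has $h(j)=a$, so $a$ is not full. Also $s_j\ge\rho_a>\theta\delta_j$, so $t_a=0$. The first inequality follows.

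Suppose $\rho_a\le\theta R$. The hub $\ell$ of any $j\in W_a$ has $\rho_\ell\le\theta R$ and $\delta(\ell,a)\le\eta R$. By \eqref{eq:frag},
\[
D_a\ge R-2\theta R\ge R/2\ge32\rho_a/\eps .
\]
By (S3), at most $|B_a|/4$ points of $Y$ lie within $R/8$ of $a$. This ball contains $B_a$. It also contains each remote $j\in W_a$, since $\delta(j,a)\le s_j+\eta R\le2\theta R$. So $t_a\le|B_a|/4$ and $|B_a\setminus Y|\ge\frac34|B_a|$, and the first inequality follows again.

For the second inequality, let $j\in W_a$ be a point of group $(\ell,s)$ that is not remote. From \eqref{eq:frag} and $\delta_j\le s/\theta$ we get $\theta R/2\le s\le25R$. Since $\eta R\le s$, both $\delta(\ell,a)$ and $\rho_a$ are at most $s$. The group is uninsured, so by (H1)
\[
n(\ell,s)s^q<\pi(\ell,s)\le f_a+\mu\le|B_a|s^q .
\]
Thus each such group contributes fewer than $|B_a|$ points to $W_a$. By Lemma~\ref{lem:groups}(c), there are $2^{O(d)}\log(1/\theta)$ such groups. Adding $t_a\le|B_a|$ completes the proof.
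\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
Apply Markov's inequality to three quantities: the sum of $f_c+\mu$ over rules 2 and 3, the cost of the third and fourth reassignment cases, and the number of unlucky points. If the constant $C$ in $p$ is large enough, then with probability at least $4/5$ these are at most $\eps U/2$, $\eps U$ and $|W|/(2M+1)$, respectively. The first bound shows that at most $\eps U/(2\mu)$ centres are added. By (S1), the pieces open at most $k$ centres in total.

Replace each lucky remote point $j$ by its own point of $B_{a(j)}\setminus Y$. Lemma~\ref{lem:reserve} and the disjointness of the sets $B_a$ make this possible. By \eqref{eq:repl}, the cost rises by $O(\theta U)$. The number of unused outliers in the sets $B_a$ with $W_a\ne\emptyset$ is still at least
\[
\sum_{a:\,W_a\ne\emptyset}\frac{|B_a|}2\ \ge\ \sum_a\frac{|W_a|}{2M}\ \ge\ \frac{|W|}{2M+1}.
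\]
So we can also replace every discarded unlucky point. There are $O(p|W|)$ of these and each replacement costs at most $(26R)^q$, for a total of $O(pU)$. Exactly $m$ points are now served, at cost at most $\OPT+O(\eps U)$.

Finally, move the centres of each piece into $\cC_P$ using (C4). The distance from a point $j$ to its centre $c$ grows by at most $2\theta(\delta(j,c)+2\lambda_j)$, by (C3). There are at most $|W|$ replacement points, and one taken from $B_a$ has $\lambda_j\le\rho_a\le25R$. With Lemma~\ref{lem:sums}, this shows that $\sum\lambda_j^q=O(U)$ over all served points. By \eqref{eq:pow}, the move costs $O(\eps U)$.
\end{proof}

\subsection{Combining the Pieces}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:spread}. For each of the $O(\log^2n)$ pairs $(U,\mu)$, build the pieces, carry out the two steps below, and keep the best result. We analyze the correct pair, assuming that the event of Theorem~\ref{thm:split} holds. Let $N\le n$ be the number of pieces.

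\emph{Solving each piece.} Consider each piece $P$, each $k'\in\{1,\dots,\kappa\}$, and each budget $w=(1+\eps)^i\eps U/n\le3U$ with $i\ge0$. Say that $m'$ \emph{passes} if the algorithm of Lemma~\ref{lem:small}, run on the piece, serves $m'$ points with at most $k'$ centres at cost at most $(1+\eps)w$. We repeat each run $O(\log n)$ times, so that with high probability all runs succeed. By convention $0$ passes and $|\cX_P|+1$ fails.

Binary search finds a value $m'$ that passes while $m'+1$ fails. No solution with $k'$ centres and cost at most $w$ serves more than $m'$ points of the piece. Record $k'$, $m'$ and the cost found in the profile of $P$. Also record $(0,0,0)$. Since $\kappa=\Phi\log n$ and the sets $\cX_P$ are disjoint, this step takes time $\Phi\tO(n)$.

Let $k^\circ=\min\{k,N\kappa\}$. Choose integers $k_P$ with $|S_P|\le k_P\le\kappa$ and $\sum_Pk_P=k^\circ$. Round the cost of each $(S_P,Y_P)$ up to a budget. This selects one triple from each profile, with first coordinate $k_P$. Together these \emph{target} triples serve at least $m$ points at cost at most $\OPT+O(\eps U)$.

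\emph{Merging in random order.} Place the pieces in uniformly random order at the leaves of a balanced binary tree. Sum the profiles from the bottom up, with pruning. At a node with $t$ leaves, keep only the triples with
\[
|k'-tk^\circ/N|\le2\kappa\sqrt{t\ln n}.
\]
Hoeffding's inequality~\cite{Hoeffding} says that a sum of $t$ values drawn without replacement from a list of numbers in $[0,\kappa]$ deviates from its mean by more than $x$ with probability at most $2\exp(-2x^2/(t\kappa^2))$. So the target count falls outside the window of a given node with probability at most $2n^{-8}$. With probability at least $1-4n^{-7}$, it lies in every window.

Pruning preserves first coordinates. The root therefore holds a triple with $k'\le k$, $m'\ge m$ and cost at most $\OPT+O(\eps U)$. We take the cheapest triple with $k'\le k$ and $m'\ge m$, and return the union of its partial solutions.

Each child of a node with $t$ leaves holds at most $\Phi\sqrt t\log^{O(1)}n$ triples. Summing the two profiles takes time $\Phi t\log^{O(1)}n$. The values of $t$ add up to $O(N\log n)$ over the tree, so the total time is $\Phi\tO(n)$. The whole procedure succeeds with constant probability, and repetition completes the proof.
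\end{proof}

\section{Extension to Unrestricted Euclidean Centres}\label{sec:ext}

\begin{proof}[Proof of Theorem~\ref{thm:euclid}]
The space $\mathbb R^d$ has doubling dimension $O(d)$. Moving each centre to its nearest data point at most doubles every connection distance. So Theorem~\ref{thm:main}, with $\cC=\cX$ and ratio $2$, gives a value $U$ with $\OPT\le U\le2^{q+1}\OPT$. If $U=0$ we are done. Otherwise put $u=U^{1/q}$.

Let $\cC$ contain $\cX$. For each $j\in\cX$ and each scale $s\in[\eps^2u/n,2u]$, add the points of a grid of side $\eps s/\sqrt d$ that lie within $2s$ of $j$. This gives $(d/\eps)^{O(d)}n\log n$ candidates.

An optimal centre that serves some point is at distance $D\le u$ from $\cX$. If $D<\eps^2u/n$, move it to its nearest data point. Otherwise the scale in $[D,2D)$ provides a candidate within $\eps D$ of it. Each connection distance grows either by at most $\eps^2u/n$ or by a factor of at most $1+\eps$. By \eqref{eq:pow}, the cost grows by $O(\eps)\OPT$. Now apply Theorem~\ref{thm:main} with this set of candidates.
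\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AISX} A.~Agrawal, T.~Inamdar, S.~Saurabh and J.~Xue. Clustering what matters: optimal approximation for clustering with outliers. arXiv:2212.00696.
\bibitem{ARR} S.~Arora, P.~Raghavan and S.~Rao. Approximation schemes for Euclidean $k$-medians and related problems. STOC 1998.
\bibitem{Baker} B.~Baker. Approximation algorithms for NP-complete problems on planar graphs. \emph{J.\ ACM}, 1994.
\bibitem{BHSS} M.~Bateni, M.~Hajiaghayi, S.~Seddighin and C.~Stein. Fast algorithms for knapsack via convolution and prediction. STOC 2018.
\bibitem{BC} K.~Bringmann and A.~Cassis. Faster 0-1-knapsack via near-convex min-plus-convolution. arXiv:2305.01593.
\bibitem{CKR} G.~Calinescu, H.~Karloff and Y.~Rabani. Approximation algorithms for the 0-extension problem. SODA 2001.
\bibitem{CKMN} M.~Charikar, S.~Khuller, D.~Mount and G.~Narasimhan. Algorithms for facility location problems with outliers. SODA 2001.
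\bibitem{Chen} K.~Chen. A constant factor approximation algorithm for $k$-median clustering with outliers. SODA 2008.
\bibitem{CFS} V.~Cohen-Addad, A.~E.~Feldmann and D.~Saulpic. Near-linear time approximation schemes for clustering in doubling metrics. \emph{J.\ ACM}, 2021. arXiv:1812.08664.
\bibitem{CKSS} V.~Cohen-Addad, Karthik C.~S., D.~Saulpic and C.~Schwiegelshohn. Almost-optimal upper and lower bounds for clustering in low dimensional Euclidean spaces. arXiv:2603.09846.
\bibitem{CKM} V.~Cohen-Addad, P.~Klein and C.~Mathieu. Local search yields approximation schemes for $k$-means and $k$-median in Euclidean and minor-free metrics. FOCS 2016.
\bibitem{Comb} A combinatorial $(9+\eps)$-approximation for $k$-means with outliers. Preprint, arXiv:2612.26117.
\bibitem{FKRS} Z.~Friggstad, K.~Khodamoradi, M.~Rezapour and M.~R.~Salavatipour. Approximation schemes for clustering with outliers. \emph{ACM Trans.\ Algorithms}, 2019. arXiv:1707.04295.
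\bibitem{FRS} Z.~Friggstad, M.~Rezapour and M.~R.~Salavatipour. Local search yields a PTAS for $k$-means in doubling metrics. FOCS 2016.
\bibitem{GKL} A.~Gupta, R.~Krauthgamer and J.~R.~Lee. Bounded geometries, fractals, and low-distortion embeddings. FOCS 2003.
\bibitem{GMZ} A.~Gupta, B.~Moseley and R.~Zhou. Structural iterative rounding for generalized $k$-median problems. ICALP 2021.
\bibitem{HM} S.~Har-Peled and M.~Mendel. Fast construction of nets in low-dimensional metrics and their applications. \emph{SIAM J.\ Comput.}, 2006.
\bibitem{HX} Q.~He and Z.~Xu. Simple and faster algorithms for knapsack. arXiv:2308.11307.
\bibitem{Hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J.\ Amer.\ Statist.\ Assoc.}, 1963.
\bibitem{KL} R.~Krauthgamer and J.~R.~Lee. Navigating nets: simple algorithms for proximity search. SODA 2004.
\bibitem{KLS} R.~Krishnaswamy, S.~Li and S.~Sandeep. Constant approximation for $k$-median and $k$-means with outliers via iterative rounding. STOC 2018.
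\bibitem{MP} R.~Mettu and C.~G.~Plaxton. The online median problem. \emph{SIAM J.\ Comput.}, 2003.
\bibitem{Talwar} K.~Talwar. Bypassing the embedding: algorithms for low dimensional metrics. STOC 2004.
\end{thebibliography}

\appendix
\section{Missing Proofs for Section~\ref{sec:tools}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
A $2$-spanner of the metric with $2^{O(d)}n$ edges can be computed in expected time $2^{O(d)}n\log n$~\cite{HM}. A \emph{$\tau$-component} is a connected component of its edges of length at most $\tau$. Call $\tau$ \emph{feasible} if some $k$ or fewer $\tau$-components, each containing a candidate of opening cost at most $\tau^q$, together hold at least $m$ data points. This is tested by taking the most populous such components.

The least feasible $\tau$ is $0$, an edge length, or some $f_c^{1/q}$, so binary search finds it. If it is $0$, we have a solution of cost $0$. Otherwise rescale distances and opening costs so that it is $1$. Then $\OPT\le n+n\cdot n^q\le2n^{q+1}$. Since $2\OPT^{1/q}$ is feasible, we also have $\OPT\ge2^{-q}$.

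Put $\Gamma=4n^{q+1}$, and delete the candidates that cost more than $\Gamma$. The $2\Gamma$-components have diameter at most $2n\Gamma$ and are more than $\Gamma$ apart. Number them, and redefine every distance between the $a$-th and the $b$-th to be $2n\Gamma|a-b|$. This is a metric. A ball of radius less than $2n\Gamma$ lies in one component, and a larger ball is an interval of components, so the doubling dimension is $O(d)$. Assignments of cost at most $\Gamma$ are the same before and after the change.

Finally, move every element to the net point it is attached to, at the scale in $(\eps^2/(2n),\eps^2/n]$. Building this net from the top down takes $O(\log(n/\eps))$ scales. Each distance changes by at most $2\eps^2/n$. By \eqref{eq:pow}, each cost changes by at most a factor $(1+\eps)^q$ and an additive term $(4\eps)^q=O(\eps)\OPT$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hier}]
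If $\Delta_i$ exceeds our bound on the diameter, the only level-$i$ cell is $V$. At each other level, independently, take the net of $V$ at the scale in $(\Delta_i/8,\Delta_i/4]$. Order it at random and draw $\Theta_i$ uniformly from $[\Delta_i/4,\Delta_i/2]$. Give each element to the first net point within distance $\Theta_i$. The level-$i$ cells are the common refinement of these partitions over all levels $i'\ge i$. The diameter bound is immediate, and the packing bound gives $\Lambda^{O(d)}$ children.

Call $(x,t)$ padded at level $i$ if $t\le\Delta_i$ and, at every randomized level $i'\ge i$, the first net point within $\Theta_{i'}+t$ of $x$ is also within $\Theta_{i'}-t$ of $x$. That net point then receives all of $B(x,t)$. One net query per level tests the condition.

The probability bound is trivial if $t>\Delta_i$. Otherwise only $2^{O(d)}$ net points are relevant at level $i'$. For the $a$-th nearest of them to cause a failure, $\Theta_{i'}$ must be within $t$ of its distance from $x$, and it must precede the $a-1$ nearer ones. This has probability at most $8t/(a\Delta_{i'})$. Summing over $a$ and over $i'\ge i$ gives $O(d)\,t/\Delta_i$.
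\end{proof}

\end{document}
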